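\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}

\title{An elementary proof of Lasserre's rank condition\\ for exactness of semidefinite relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\K\subset\R^d$ be defined by polynomial inequalities of degree at most $2v$. Lasserre proved that if a feasible point of the $n$-th Moment-SOS relaxation has a moment matrix of rank at most $n-v+1$, then its moments up to degree $2n-1$ come from an atomic measure on $\K$. His proof obtains the atoms from a theorem of Blekherman, which rests on Cayley--Bacharach duality. We give a short self-contained proof that uses only the Cauchy--Schwarz inequality and polynomials in one variable. Its key step is that reweighting by the square of a suitable affine function lowers both the order and the rank of a moment matrix, so that an atom is found by induction. The proof constructs global minimizers for problems of any degree, and extends the exactness criterion to objectives of degree $2n$. An example shows that the bound $n-v+1$ is sharp.
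\end{abstract}

\section{Introduction}\label{sec:intro}

Polynomials $f,g_1,\ldots,g_m$ in the variables $\x=(x_1,\ldots,x_d)$ define the optimization problem
\begin{equation}\label{eq:P}
\bP:\quad f^*=\inf\{f(\x):\x\in\K\},\qquad
\K:=\{\x\in\R^d: g_j(\x)\ge0,\ j=1,\ldots,m\}.
\end{equation}
Put $g_0:=1$, $d_j:=\lceil\deg(g_j)/2\rceil$ and $v:=\max_j d_j$. Except in \S\ref{sec:uncons}, some constraint is nonconstant, that is, $v\ge1$. When $n\ge v$ and $2n\ge\deg f$, the Moment-SOS hierarchy \cite{Las01} bounds $f^*$ from below by the value of the semidefinite program
\[
\Q_n:\quad \rho_n=\inf\{\phi(f):\ \phi(1)=1,\ \ \M_{n-d_j}(g_j\,\phi)\succeq0,\ j=0,\ldots,m\}.
\]
Here $\phi$ is a linear functional on the polynomials of degree at most $2n$, and the matrices are its moment and localizing matrices (see \S\ref{sec:prelim}). One calls $\Q_n$ \emph{exact} if $\rho_n=f^*$. The usual way to certify exactness is to show that an optimal $\phi$ is integration against a measure on $\K$.

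\paragraph{On rank conditions.}
The classical certificate is the flatness condition of Curto and Fialkow \cite{CF96,CF05}: a feasible $\phi$ with
\begin{equation}\label{eq:flat}
\rank\M_n(\phi)=\rank\M_{n-v}(\phi)
\end{equation}
comes from an atomic measure on $\K$. Later treatments of this theorem use the Nullstellensatz \cite{Lau05} or commuting multiplication operators \cite{LM,LQ}.

Other certificates look at one matrix only. Blekherman \cite[Theorem 2.3]{Ble} showed that if $n\ge3$ and $\M_n(\phi)\succeq0$ has rank at most $3n-3$, then the homogenization of $\phi$ is a positive combination of point evaluations. His proof studies the extreme rays of the cone of such functionals through Gorenstein ideals, Bertini's theorem and Cayley--Bacharach duality. The resulting points may lie outside $\K$, or at infinity. Lasserre \cite{Las25} started from this theorem, discarded the points at infinity, and proved that the remaining ones belong to $\K$ when
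\begin{equation}\label{eq:rank}
s:=\rank\M_n(\phi)\le n-v+1.
\end{equation}

\paragraph{Contribution.}
We give a direct proof of Lasserre's theorem.

\begin{theorem}[{Lasserre \cite[Theorems 1 and 6]{Las25}}]\label{th:intro1}
Let $n\ge v$, and let $\phi$ satisfy the constraints of $\Q_n$ and \eqref{eq:rank}. Then the moments of $\phi$ up to degree $2n-1$ are those of a measure with $r\le s$ atoms, all in $\K$. If $r=s$, this measure also gives the moments of degree $2n$.
\end{theorem}

The consequence for optimization comes out in a slightly stronger form than in \cite[Theorems 2 and 7]{Las25}, where $\deg f\le 2n-1$ is required and the recovery of minimizers is stated for quadratic problems.

\begin{theorem}\label{th:intro2}
Let $n\ge v$ and $\deg f\le2n$. If an optimal solution of $\Q_n$ satisfies \eqref{eq:rank}, then $\Q_n$ is exact, and one can construct from this solution a probability measure on at most $s$ global minimizers of $\bP$.
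\end{theorem}

The simplification lies in Lemma \ref{lem:point}, which finds an atom by a short induction on $n$. It replaces Blekherman's theorem and makes homogenization unnecessary. We also need no flat extension theorem, no multiplication operators and no spectral theorem. Beyond linear algebra, the only fact used is that a nonnegative polynomial in one variable is a sum of squares.

\begin{remark}
Several ingredients are borrowed. Reading atoms from the roots of a polynomial in the kernel of a Hankel matrix is Prony's method. Reweighting by a square is a Christoffel transform, and is a standard operation on pseudo-distributions \cite{BKS}. Subtracting point evaluations to lower the rank occurs in the proof of \cite[Theorem 2.3]{Ble}, once the points are known to exist; see also \cite{KY}. Lemma \ref{lem:mass} is a case of the ideal-like behaviour of the kernel of a moment matrix \cite{CF96}. Placing the atoms in $\K$ by interpolation follows \cite{Lau05,Las25}. What we have not seen elsewhere is the induction in Lemma \ref{lem:point}. All these steps are proved below.
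\end{remark}

\section{Notation, definitions and preliminary results}\label{sec:prelim}

We write $\R[\x]_k$ for the real polynomials of degree at most $k$, and $\delta_\ba$ for evaluation at $\ba\in\R^d$. A finitely atomic measure is identified with the functional that it defines.

\paragraph{Moment and localizing matrices.}
Let $\phi$ be a linear functional on $\R[\x]_{2n}$. For $2k+\deg g\le 2n$, the localizing matrix $\M_k(g\,\phi)$ is the matrix of the form $(p,q)\mapsto\phi(gpq)$ on $\R[\x]_k$, in the monomial basis. The case $g=1$ gives the moment matrix $\M_k(\phi)$. Thus the matrix constraints of $\Q_n$ say that
\begin{equation}\label{eq:pos}
\phi(g_j\,p^2)\ge0\qquad\text{for all }p\in\R[\x]_{n-d_j},\quad j=0,\ldots,m.
\end{equation}

\paragraph{Null polynomials.}
Let $\cC_n$ be the cone of functionals $\phi$ on $\R[\x]_{2n}$ with $\M_n(\phi)\succeq0$, and for $\phi\in\cC_n$ write $\rank\phi:=\rank\M_n(\phi)$. Orthogonality in $\R[\x]_n$ refers to the form $\phi(pq)$. We call $p\in\R[\x]_n$ \emph{null} if $\phi(p^2)=0$. By the Cauchy--Schwarz inequality,
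\begin{equation}\label{eq:CS}
p\text{ is null}\quad\Longrightarrow\quad\phi(pq)=0\ \text{ for all }q\in\R[\x]_n.
\end{equation}
So the null polynomials form the kernel of $\M_n(\phi)$. Its codimension is $\rank\phi$, which is also the largest size of an orthonormal family in $\R[\x]_n$.

\begin{lemma}[Finding an atom]\label{lem:point}
Let $\phi\in\cC_n$ with $\phi(1)>0$ and $\rank\phi\le n$. There are $\ba\in\R^d$ and $e\in\R[\x]_{n-1}$ such that
\begin{equation}\label{eq:point}
\phi(e^2)=1,\qquad \phi\big((x_i-a_i)^2e^2\big)=0,\quad i=1,\ldots,d.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the hypotheses cannot hold, so let $n\ge1$.

As $\rank\phi\le n$, for each $i$ some nonzero combination of $1,x_i,\ldots,x_i^n$ is null. Let $h_i$ be a monic one of least degree. It has a real root $a_i$. Otherwise, for some $\varepsilon>0$, the univariate polynomial $h_i-\varepsilon$ would be nonnegative, hence a sum of squares, and \eqref{eq:CS} would give $0=\phi(h_i)\ge\varepsilon\phi(1)>0$. Write $h_i=(x_i-a_i)u_i$. By minimality, $u_i$ is not null.

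If every $x_i-a_i$ is null, take $e=\phi(1)^{-1/2}$. If not, fix $i$ such that $\ell:=x_i-a_i$ is not null, and put
\[
\phi'(p):=\phi(\ell^2p),\qquad p\in\R[\x]_{2n-2}.
\]
Then $\phi'\in\cC_{n-1}$ and $\phi'(1)>0$. If $p_1,\ldots,p_k\in\R[\x]_{n-1}$ are orthonormal for $\phi'$, then $\ell p_1,\ldots,\ell p_k$ are orthonormal for $\phi$. They are also orthogonal to the non-null polynomial $u_i$, because $\phi(\ell p_j\,u_i)=\phi(h_ip_j)=0$ by \eqref{eq:CS}. Hence
\[
\rank\phi'\le\rank\phi-1\le n-1.
\]
By induction some pair $(\ba',e')$ satisfies \eqref{eq:point} for $\phi'$, and then $(\ba',\ell e')$ satisfies it for $\phi$.
\end{proof}

By \eqref{eq:CS}, such a pair satisfies the hypothesis of the next lemma.

\begin{lemma}[Removing an atom]\label{lem:remove}
Let $\phi\in\cC_n$, $\ba\in\R^d$ and $e\in\R[\x]_{n-1}$. Suppose that $\phi(e^2)=1$ and that every $(x_i-a_i)e$ is orthogonal to $\R[\x]_{n-1}$. Then $\psi:=\phi-\phi(e)^2\delta_\ba$ belongs to $\cC_n$, and $\rank\psi<\rank\phi$.
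\end{lemma}

\begin{proof}
Any $p\in\R[\x]_n$ can be written $p(\ba)+\sum_i(x_i-a_i)q_i$ with $q_i\in\R[\x]_{n-1}$. Hence $\phi(pe)=p(\ba)\phi(e)$, and by Cauchy--Schwarz
\[
\psi(p^2)=\phi(p^2)-\phi(pe)^2\ge0.
\]
Equality holds when $p$ is null for $\phi$, and also when $p=e$. So the kernel has grown strictly.
\end{proof}

\begin{lemma}[Zero mass]\label{lem:mass}
If $\psi\in\cC_n$ and $\psi(1)=0$, then $\psi$ vanishes on $\R[\x]_{2n-1}$.
\end{lemma}

\begin{proof}
A monomial of degree $k$, with $1\le k\le 2n-1$, is a product $pq$ of monomials with $\deg p<\deg q\le n$. Since $\deg p^2<k$, induction on $k$ gives $\psi(p^2)=0$. Then $\psi(pq)=0$ by \eqref{eq:CS}.
\end{proof}

\section{Main result}\label{sec:main}

We prove Theorem \ref{th:intro1} in the following form, which records what is left of $\phi$ once the measure is subtracted.

\begin{theorem}\label{th:moment}
Let $n\ge v$, and let $\phi$ satisfy $\phi(1)=1$, \eqref{eq:pos} and $s:=\rank\phi\le n-v+1$. Then
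\begin{equation}\label{eq:dec}
\phi=\mu+\psi,
\end{equation}
where $\mu$ is a probability measure with $r\le s$ atoms, all in $\K$, and $\psi\in\cC_n$ vanishes on $\R[\x]_{2n-1}$. If $r=s$, then $\psi=0$.
\end{theorem}

\subsection*{Brief sketch of the proof}
Lemmas \ref{lem:point} and \ref{lem:remove} remove atoms from $\phi$, each at the cost of one unit of rank, until no mass is left. By Lemma \ref{lem:mass} the remainder affects only degree $2n$. Testing \eqref{eq:pos} on the Lagrange polynomial of an atom then shows that this atom lies in $\K$. Appendix \ref{app:A} gives the details.

\begin{remark}\label{rem:flat}
By interpolation, a measure with $r$ atoms has moment matrices of rank $r$ at all orders $k\ge r-1$. Since $r\le s\le n$, the number $r$ in Theorem \ref{th:intro1} is therefore always $\rank\M_{n-1}(\phi)$. For the same reason, \eqref{eq:flat} holds if $r=s$, and it holds with $n-1$ in place of $n$ if $r<s$. So Lasserre's condition implies flatness at one of the last two orders, although the proof does not use this.
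\end{remark}

We turn to Theorem \ref{th:intro2}.

\begin{theorem}\label{th:opt}
Let $n\ge v$ and $\deg f\le 2n$, and let $\phi$ be an optimal solution of $\Q_n$ with $\rank\phi\le n-v+1$. Then $\rho_n=f^*$, and every atom of the measure $\mu$ in \eqref{eq:dec} is a global minimizer of $\bP$.
\end{theorem}

The proof is in Appendix \ref{app:B}. The construction of $\mu$ is explicit. Apart from arithmetic and normalization, it consists of finding kernel vectors of Hankel matrices of size at most $n+1$ (the polynomials $h_i$) and real roots of these polynomials. This recovers global minimizers in every degree, and in particular for the quadratic problems of \cite[Theorem 7(ii)]{Las25}.

\begin{example}[The bound is sharp]
Fix $n\ge v\ge1$ and $d=1$. For $0<\varepsilon\le1/4$, let $g_1=x(1-x)$ and $g_2=x^{2v}-\varepsilon^{2v}$, so that $\K=[\varepsilon,1]$. Let $\nu$ be a probability measure with $n-v+1$ atoms in $[1/2,1]$. The form $\nu(p^2)$ is positive definite on $\R[x]_{n-v}$, and $g_2\ge2^{-2v}-4^{-2v}$ on $[1/2,1]$. Hence there is $C>0$, independent of $\varepsilon$, with
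\[
p(0)^2\le C\,\nu(g_2p^2),\qquad p\in\R[x]_{n-v}.
\]
Take $\varepsilon$ so small that $\tau:=C\varepsilon^{2v}<\varepsilon$, and put $\phi:=(1-\tau)\delta_0+\tau\nu$. This is a probability measure on $[0,1]$, and
\[
\phi(g_2p^2)\ge\varepsilon^{2v}\big(C\,\nu(g_2p^2)-p(0)^2\big)\ge0,\qquad p\in\R[x]_{n-v}.
\]
So $\phi$ is feasible for $\Q_n$, and its rank is $n-v+2$. But $\phi(x)\le\tau<\varepsilon$, and no probability measure on $\K$ has this mean.

Now let $v=1$ and $f=x$, so that $\rho_n<\varepsilon=f^*$. The identity $1-x^2=(1-x)^2+2g_1$ shows that the even moments of a feasible point are nonincreasing. So the feasible set of $\Q_n$ is compact, and an optimal solution exists. Its moment matrix has size $n+1$, hence rank at most $3n-3$ when $n\ge2$. Thus Blekherman's bound cannot replace $n-v+1$ in Theorem \ref{th:opt}, a possibility discussed in \cite[\S1]{Las25}.
\end{example}

\section{The unconstrained case}\label{sec:uncons}

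For completeness we treat the degenerate value $v=0$, with $n\ge1$. Nothing in this section is used for $v\ge1$. The $g_j$ are now constants, nonnegative by \eqref{eq:pos}, so $\K=\R^d$ and only Step 1 of Appendix \ref{app:A} is needed. That step covers $s\le n$, whereas \eqref{eq:rank} now also allows $s=n+1$. For this value it is enough to find one pair $(\ba,e)$ as in Lemma \ref{lem:remove}, because the rank then drops to at most $n$. The standard multiplication matrices (see \cite{LQ}) provide it.

Let $r_k:=\rank\M_k(\phi)$. If $r_t=r_{t+1}$ for some $t<n$, fix such a $t$. Otherwise $r_k=k+1$ for all $k$, and we put $t:=n-1$. Let the column $\bu$ list a maximal orthonormal family in $\R[\x]_t$, and set $\X_i:=\phi(x_i\bu\bu^T)$.

In the first case the entries of $x_i\bu-\X_i\bu$ are null, so $\X_i\X_k=\phi(x_ix_k\bu\bu^T)=\X_k\X_i$. In the second case, let $h\in\R[\x]_1$ be null. Lemma \ref{lem:mass}, applied to $\phi(h^2\,\cdot\,)\in\cC_{n-1}$, shows that $hp$ is null whenever $\deg p\le n-2$, so $\phi(h\bu\bu^T)=0$ by \eqref{eq:CS}. As $r_1=2$, the matrices $\mathbf I,\X_1,\ldots,\X_d$ span a space of dimension at most two, and again they commute.

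Being symmetric, the $\X_i$ have a common unit eigenvector $\bw$, say $\X_i\bw=a_i\bw$. Put $e:=\bw^T\bu$. Then $\phi(e^2)=1$, and $(x_i-a_i)e$ is null in the first case and orthogonal to $\R[\x]_{n-1}$ in the second. Hence Theorem \ref{th:moment} holds for $v=0$, and so does Theorem \ref{th:opt} when $\deg f\le2n-1$.

The separate result \cite[Theorem 8]{Las25}, on unconstrained problems with rank up to $3n-3$, uses the whole range of Blekherman's theorem and is not reproved here.

\section{Conclusion}

Lasserre's rank condition combines two elementary requirements. The inequality $s\le n$ provides a null polynomial in each variable, and it survives reweighting by the square of a linear factor of that polynomial. This produces the atoms. The inequality $s-1\le n-v$ leaves room to interpolate at the atoms, which places them in $\K$. Algebraic geometry is needed for neither step.

\appendix

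\section{Proof of Theorem \ref{th:moment}}\label{app:A}

\begin{proof}
\emph{Step 1: the measure.} Start from $\psi=\phi$, whose rank is $s\le n$. As long as $\psi(1)>0$, Lemmas \ref{lem:point} and \ref{lem:remove} let us subtract from $\psi$ a nonnegative multiple of a point evaluation, so that $\psi$ stays in $\cC_n$ and its rank decreases. After at most $s$ steps we reach
\[
\phi=\mu+\psi,\qquad \mu=\sum_{\ba\in A}\lambda_\ba\delta_\ba,\qquad \psi\in\cC_n,\qquad\psi(1)=0,\qquad \rank\psi\le s-r,
\]
where $A$ is a set of $r\le s$ points and all $\lambda_\ba>0$. In particular $\mu(1)=1$. By Lemma \ref{lem:mass}, $\psi$ vanishes on $\R[\x]_{2n-1}$. If $r=s$, then $\M_n(\psi)=0$, that is, $\psi=0$.

\emph{Step 2: its support.} For $\ba\in A$, the polynomial
\begin{equation}\label{eq:lagrange}
q_\ba(\x):=\prod_{\bb\in A\setminus\{\ba\}}\frac{(\x-\bb)^T(\ba-\bb)}{\|\ba-\bb\|^2}
\end{equation}
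equals $1$ at $\ba$, vanishes on the rest of $A$, and has degree $r-1\le n-v$. For each $j$,
\[
\deg(g_jq_\ba^2)\le 2v+2(r-1)\le 2n-2(s-r).
\]
So either $r=s$ and $\psi=0$, or this degree is less than $2n$. In both cases $\psi(g_jq_\ba^2)=0$, and \eqref{eq:pos} gives
\[
0\le\phi(g_jq_\ba^2)=\mu(g_jq_\ba^2)=\lambda_\ba\,g_j(\ba).
\]
Hence $\ba\in\K$.
\end{proof}

\section{Proof of Theorem \ref{th:opt}}\label{app:B}

\begin{proof}
Write $\phi=\mu+\psi$ as in Appendix \ref{app:A}. Evaluations at points of $\K$ are feasible for $\Q_n$, so $\rho_n\le f^*$. It suffices to show that $\psi(f)\ge0$, for then
\[
f^*\ge\rho_n=\phi(f)\ge\sum_{\ba\in A}\lambda_\ba f(\ba)\ge f^*,
\]
which forces $\rho_n=f^*$ and $f(\ba)=f^*$ for all $\ba\in A$. If $\deg f\le2n-1$, as in \cite{Las25}, or if $r=s$, then $\psi(f)=0$ and we are done.

There remains the additional case $\deg f=2n$ and $r<s$. For $p\in\R[\x]_{n-d_j}$, put $\hat p:=\sum_{\ba\in A}p(\ba)q_\ba$, with $q_\ba$ as in \eqref{eq:lagrange}. Then $\deg\hat p\le r-1\le n-d_j-1$, so $g_jp^2$ and $g_j(p-\hat p)^2$ differ by a polynomial of degree at most $2n-1$. Moreover $p-\hat p$ vanishes on $A$. Therefore
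\[
\psi(g_jp^2)=\psi\big(g_j(p-\hat p)^2\big)=\phi\big(g_j(p-\hat p)^2\big)\ge0.
\]
As $\psi(1)=0$, the functional $\phi+\psi$ is feasible for $\Q_n$. Optimality of $\phi$ gives $\psi(f)\ge0$.
\end{proof}

\end{document}
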